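# The Exact Range of Multiplicativity for Completely Bounded Schatten Co-Quasi-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kochanowski, Fawzi and Rouzé proved that the completely bounded $q\to p$ co-quasi-norm of completely positive maps is supermultiplicative when $0\le\frac1p-\frac1q\le1$. We extend their definition to all $0<p,q\le\infty$ and determine, in finite dimensions, exactly when it is multiplicative. For $q\ge p$ this happens if and only if $q\le1$ or $p\ge\frac12$. For $q<p$ it happens if and only if $q\le1$ and $p\ge\frac12$. At every other pair of indices, supermultiplicativity fails for quantum channels. In particular, complete reverse hypercontractivity tensorizes for all $0<p\le q\le1$, however far apart the indices are. In this range we replace the non-commutative Minkowski inequality by a rigidity argument: decoupling shows that almost optimal inputs have small conditional mutual information, and a maximum principle shows that such inputs give no advantage.

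## 1 Introduction

Devetak, Junge, King and Ruskai [DJKR] showed that completely bounded Schatten norms of completely positive (CP) maps are multiplicative, using Pisier's operator-valued Schatten spaces [Pis]. Other proofs for the $1\to p$ norm appear in [Jen, BLS]. For indices below one, the quantity relevant to minimum output entropies and to reverse hypercontractivity [BDR] is an infimum. Kochanowski, Fawzi and Rouzé [KFR] introduced it as the *completely bounded co-quasi-norm*

$$
\|\Phi\|^+_{\mathrm{cb,co},q\to p}=\inf_E\ \inf_{0\ne X_{EQ}\ge0}\frac{\|(\mathrm{id}_E\otimes\Phi)(X)\|_{(t,p)}}{\|X\|_{(t,q)}}. \tag{1}
$$

Their 2-indexed quasi-norms $\|\cdot\|_{(t,q)}$ require *compatible* indices, meaning $|\frac1t-\frac1q|\le1$. The value of (1) is the same for every $t$ compatible with both $p$ and $q$, so it is defined for $|\frac1p-\frac1q|\le2$. We denote it by $c_{q\to p}(\Phi)$, or simply $c(\Phi)$. Their main multiplicativity result [KFR, Theorem 1.6] is

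$$
c_{q\to p}(\Phi\otimes\Psi)\ge c_{q\to p}(\Phi)\,c_{q\to p}(\Psi)\qquad\text{if }\ 0\le\tfrac1p-\tfrac1q\le1. \tag{2}
$$

They announce the reverse inequality in this range for later work, and prove equality for $q=1$, $p\ge\frac12$. Li and Xu [LX] independently treated $q=1$, $\frac12\le p<1$. They also asked for which $p,q\le1$ a suitably defined $q\to p$ quantity is multiplicative. We study the following question.

> *For which pairs of indices is the completely bounded co-quasi-norm multiplicative?*

We give a complete answer. Compatibility turns out to play no role in it.

### 1.1 Comparison with the Commutative Setting

Let $p\le q$, and let $A$ be a nonnegative matrix with $\|Av\|_p\ge c\|v\|_q$ for all $v\ge0$. For nonnegative vectors $v_j$, Minkowski's inequality gives

$$
\Big\|\Big(\sum_j(Av_j)^q\Big)^{1/q}\Big\|_p\ \ge\ \Big(\sum_j\|Av_j\|_p^q\Big)^{1/q}\ \ge\ c\Big(\sum_j\|v_j\|_q^q\Big)^{1/q}. \tag{3}
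$$

Thus a *spectator* index $j$, on which $A$ does not act, cannot lower the constant. Supermultiplicativity follows by treating the input of a second matrix as the spectator.

The proof of (2) in [KFR] uses a non-commutative version of the first inequality in (3), which is established there for compatible indices. For $q\le1$ we instead compare the two ends of (3) directly. For $q>1$ and $p<\frac12$, we show that the commutative conclusion is false for quantum channels.

### 1.2 Main Results

#### 1.2.1 The Range of Multiplicativity

**Definition 1.** Let $0<t\le q\le\infty$ and $k=\frac1t-\frac1q$. For $X\ge0$ on $EQ$ set

$$
\|X\|_{(t,q)}=\|X\|_{(E:t,\,Q:q)}:=\inf_a\ \|a\|_{2/k}^2\,\|a^{-1}Xa^{-*}\|_q,
$$

where $a$ ranges over invertible operators on $E$. For any $0<p,q\le\infty$, define $c_{q\to p}(\Phi)$ by (1) with $t=\min\{p,q\}$.

This is the factorization formula of [KFR] without the restriction $k\le1$. Proposition 3.1 shows that $c_{q\to p}$ equals their co-quasi-norm wherever the latter is defined.

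**Theorem 1.1.** *For $0<p,q\le\infty$ the following are equivalent.*

1. *$c_{q\to p}(\Phi\otimes\Psi)=c_{q\to p}(\Phi)\,c_{q\to p}(\Psi)$ for all CP maps between matrix algebras.*
2. *$c_{q\to p}(\Phi\otimes\Psi)\ge c_{q\to p}(\Phi)\,c_{q\to p}(\Psi)$ for all quantum channels between matrix algebras.*
3. *Either $q\ge p$ and at least one of the conditions $q\le1$, $p\ge\frac12$ holds, or $q<p$ and both hold.*

The theorem is assembled from the next three results.

#### 1.2.2 Spectator Systems and Reverse Hypercontractivity

**Theorem 1.2.** *Let $0<p\le q\le1$ and let $\Phi:Q\to P$ be CP. For all systems $E,G$ and all $X_{EQG}\ge0$,*

$$
\|(\mathrm{id}_E\otimes\Phi\otimes\mathrm{id}_G)(X)\|_{(EP:p,\,G:q)}\ \ge\ c_{q\to p}(\Phi)\,\|X\|_{(E:p,\,QG:q)}.
$$

Following [KFR], call $\Phi$ *completely $q\to p$ reverse hypercontractive* if $c_{q\to p}(\Phi)\ge1$. By Theorem 1.2, this property passes to tensor products for all $0<p\le q\le1$. The same holds for norms weighted by full-rank product states, since the weights can be absorbed into the maps.

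#### 1.2.3 Single-Letter Formulas and Counterexamples

Write $m_{q\to p}(\Phi)=\min_{0\ne\rho\ge0}\|\Phi(\rho)\|_p/\|\rho\|_q$, and let $\Phi^c$ be a complementary map of $\Phi$.

**Theorem 1.3.** *Let $\Phi$ be CP.*

(a) *If $q\le\min\{1,p\}$ and $p\ge\frac12$, then $c_{q\to p}(\Phi)=m_{q\to p}(\Phi)$, and this quantity is multiplicative.*

(b) *If $q\ge\max\{1,p\}$, then $c_{q\to p}(\Phi)=c_{\tilde q\to p}(\Phi^c)$, where $\frac1{\tilde q}=1+\frac1p-\frac1q$.*

**Theorem 1.4.** *Suppose that $1<q<p$, or $q<p<\frac12$, or $p<\frac12$ and $q>1$. Then there are a quantum channel $\Phi$ and an integer $n$ with $c_{q\to p}(\Phi^{\otimes n})<c_{q\to p}(\Phi)^n$.*

The last region contains pairs with $q\ge p$ at which the original definition (1) applies, such as $(q,p)=(2,\frac25)$.

**Remark.** The identity in Theorem 1.3(a) is known for $\frac12\le q\le1\le p$ [KFR, Lemma 4.9]. For $\frac12\le q=p<1$ it is equivalent to [LX, Lemma 2]. The use of complementary maps at $q=1$ comes from [Jen, LX]. Li and Xu minimize over pure inputs only, and we make no claim about that variant for $p<\frac12$.

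## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are finite dimensional, and $d_A=\dim A$. Identity maps and identity tensor factors are omitted. Powers and logarithms of positive operators are taken on their supports. Logarithms are natural, and $H$ is the von Neumann entropy. Throughout,

$$
x=1/q,\qquad y=1/p.
$$

For a vector $\psi$, we write $\|\psi\|$ for its Euclidean norm and $\psi_A$ for a marginal of $|\psi\rangle\langle\psi|$. A vector in $A\otimes B$ is also a matrix, whose Schatten quasi-norms are said to be taken *across* $A:B$. Hölder's inequality reads $\|ab\|_{2/(k+l)}\le\|a\|_{2/k}\|b\|_{2/l}$ for $k,l\ge0$, with $2/0=\infty$.

A CP map $\Phi:Q\to P$ has a Stinespring operator $V:Q\to PF$. Then $\Phi=\operatorname{tr}_FV(\cdot)V^*$ and $\Phi^c=\operatorname{tr}_PV(\cdot)V^*$.

### 2.2 Tools

We use the following published results.

**(T1) Data processing [FL].** Let $1\le y\le2$ and let $\mathcal N$ be a channel. If $Z\ge0$, $S>0$ and $\mathcal N(S)>0$, then
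$$\|\mathcal N(S)^{\frac{y-1}2}\mathcal N(Z)\mathcal N(S)^{\frac{y-1}2}\|_{1/y}\ge\|S^{\frac{y-1}2}ZS^{\frac{y-1}2}\|_{1/y}.$$

**(T2) Continuity [AF].** If $\varepsilon=\|\rho-\sigma\|_1\le1$ for states on $AB$, then $|H(A|B)_\rho-H(A|B)_\sigma|\le4\varepsilon\log d_A+2h_2(\varepsilon)$, where $h_2$ is the binary entropy.

**(T3) Decoupling [DBWR], in its i.i.d. form [TCR].** Let $\rho_{GR}$ be a state, and let $J_n:G^{\otimes n}\to E'_nR'_n$ be Haar random isometries with $\lim\frac1n\log(d_{R'_n}/d_{E'_n})<H(G|R)_\rho$. Then the expected trace distance between $\operatorname{tr}_{E'_n}J_n\rho^{\otimes n}J_n^*$ and $\rho_R^{\otimes n}\otimes\mathbb 1/d_{R'_n}$ tends to zero.

**(T4) Operator weak monotonicity [LKH].** Positive definite states $\rho_{EG},\sigma_{GR}$ satisfy $\rho_E^{-1}\otimes\sigma_{GR}\le\rho_{EG}^{-1}\otimes\sigma_R$.

We also need a standard form of the three-lines theorem. A proof covering quasi-norms is included in Appendix A.1.

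**Lemma 2.1.** *Let $A(z)$ be a bounded analytic matrix function on a vertical strip, and let $k(z)\ge0$ be an affine function of $\operatorname{Re}z$. If $\mu$ is the harmonic measure of an interior point $z_0$, then*

$$
\log\|A(z_0)\|_{2/k(z_0)}\le\int\log\|A(z)\|_{2/k(z)}\,d\mu(z).
$$

*In particular, if $\|A(z)\|_{2/k(z)}$ depends only on $\operatorname{Re}z$, its logarithm is convex.*

## 3 Two-Indexed Quasi-Norms with Distant Indices

### 3.1 Optimal Factorizations

Definition 1 is equivalent to minimizing $\|a\|_{2/k}^2\|Z\|_q$ over all factorizations $X=aZa^*$, with $a$ possibly rectangular. Indeed, $\tilde a=(aa^*+\delta)^{1/2}$ is invertible and $\tilde a^{-1}a$ is a contraction. Hence we may always restrict $E$ to the support of $X_E$.

For fixed $k$, changing $x$ by $\varepsilon$ changes $\|X\|_{(t,q)}$ by a factor of at most $(d_Ed_Q)^{|\varepsilon|}$. This lets us reach $q=\infty$ by continuity.

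The next lemma describes the optimizer by a fixed-point equation. Equations of this type are used to prove additivity of conditional entropies in [RGT].

**Lemma 3.1.** *Let $0<t\le q<\infty$ and $k=\frac1t-\frac1q$. A positive operator $X$ has $\|X\|_{(t,q)}=1$ if and only if*

$$
X=\omega_E^{k/2}\,\omega_{EQ}^{x}\,\omega_E^{k/2}
$$

*for some state $\omega_{EQ}$. Consequently, $c_{q\to p}(\Phi\otimes\Psi)\le c_{q\to p}(\Phi)c_{q\to p}(\Psi)$ for all $0<p,q\le\infty$ and all CP maps.*

*Proof.* The case $k=0$ is trivial, so assume $k>0$ and $X_E>0$. Suppose that $X=\sigma^{k/2}\omega^x\sigma^{k/2}$ for states $\sigma_E>0$ and $\omega_{EQ}$. Every invertible $a$ has the form $\sigma^{k/2}e^hU$ with $h$ Hermitian and $U$ unitary. The logarithm of its cost in Definition 1 is $\Gamma(1)$, where

$$
\Gamma(\lambda)=\log\|\sigma^{k/2}e^{\lambda h}\|_{2/k}^2+\log\|e^{-\lambda h}\omega^{x/2}\|_{2/x}^2 .
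$$

This function is convex by Lemma 2.1. It satisfies $\Gamma(0)=0$ and $\Gamma'(0)=2\operatorname{tr}[(\sigma-\omega_E)h]$. So the given factorization is optimal exactly when $\sigma=\omega_E$. An optimal $\sigma$ exists because $\operatorname{tr}[\sigma^{-k}X_E]$ diverges as $\sigma$ becomes singular. This proves the equivalence.

The displayed form is preserved by tensor products, so $\|\cdot\|_{(t,q)}$ is multiplicative on positive product operators. Inserting product inputs in (1) gives the last claim. ∎

### 3.2 Consistency with the Earlier Definition

**Proposition 3.1.** *If $|x-y|\le2$, then $c_{q\to p}$ coincides with the co-quasi-norm of [KFR].*

*Proof.* For compatible indices, Definition 1 gives their quasi-norm [KFR, Lemma 3.2]. If $|x-y|\le1$, then $t=\min\{p,q\}$ is an admissible index in (1), and we are done.

Otherwise, any admissible index $t'$ lies between $p$ and $q$. Put $l=\frac1t-\frac1{t'}\le1$. For $v\in\{p,q\}$ and $X\ge0$, we claim that

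$$
\|X\|_{(t,v)}=\inf_{\|a\|_{2/l}=1}\|a^{-1}Xa^{-*}\|_{(t',v)},\qquad
\|X\|_{(t',v)}=\sup_{\|a\|_{2/l}=1}\|aXa^*\|_{(t,v)}.
$$

For $v=t$, these identities are cases of [KFR, Theorem 1.3]. For $v>t'$, Hölder's inequality gives $\|aXa^*\|_{(t,v)}\le\|X\|_{(t',v)}$. The first identity then follows by splitting $\sigma^{k/2}=\sigma^{l/2}\sigma^{(k-l)/2}$ in Definition 1. The second follows by taking $a=\omega_E^{l/2}$, with $\omega$ from Lemma 3.1.

Conjugation by $a$ commutes with $\Phi$. The first identity therefore transfers any lower bound on the ratio in (1) from $t'$ to $t$, and the second transfers it back. ∎

### 3.3 A Symmetric Form for Purifications

For $s,r\ge0$ and a vector $\psi\in E\otimes K\otimes R$, define

$$
\|\psi\|_{s,r}=\inf\big\{\|a\|_{2/s}\|b\|_{2/r}\|\zeta\|:\ \psi=(a_E\otimes b_R)\zeta\big\}.
$$

We call $E,R$ the *outer* systems and $K$ the *middle* system. As before, we may allow rectangular $a,b$, or restrict to $a=\sigma^{s/2}$ and $b=\tau^{r/2}$ with full-rank states $\sigma,\tau$. For $-s\le\operatorname{Re}z\le r$, write

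$$
\|\psi\|_{\langle z\rangle}=\|\psi\|_{s+\operatorname{Re}z,\ r-\operatorname{Re}z}.
$$

**Lemma 3.2.** *Let $x=1+r$, $y=1+s+r$ and $\gamma=2/(3+s+r)$.*

1. *$\|(a\otimes b)\psi\|_{s,r}\le\|a\|_\infty\|b\|_\infty\|\psi\|_{s,r}$, and $\|\cdot\|_{s,r}^\gamma$ is subadditive.*
2. *$\|\psi\|_{s,r}^2=\|\psi_{EK}\|_{(p,q)}$. If $K$ is trivial or $r=0$, then $\|\psi\|_{s,r}$ is the Schatten $2p$-quasi-norm across $E:KR$.*
3. *$\|\psi\|_{s,r}=1$ if and only if $\psi=\omega_E^{s/2}\omega_R^{r/2}\omega$ for a unit vector $\omega$.*
4. *Every unit vector $\zeta$ satisfies $\log\|\zeta\|^2_{s,r}\ge sH(E)_\zeta+rH(R)_\zeta$.*
5. *Let $\phi(z)$ be bounded and continuous on a closed substrip of $-s\le\operatorname{Re}z\le r$, and analytic inside. If $\mu$ is the harmonic measure of an interior point $z_0$, then $\log\|\phi(z_0)\|_{\langle z_0\rangle}\le\int\log\|\phi(z)\|_{\langle z\rangle}\,d\mu(z)$.*

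*Proof.* (1) The first claim is immediate. For the second, scale a factorization of $\psi$ so that $\|a\|_{2/s}^2=\nu^{1+s}$, $\|b\|_{2/r}^2=\nu^{1+r}$ and $\|\zeta\|^2=\nu$. Its cost is $\nu^{1/\gamma}$. Do the same for $\psi'$. Factor $\psi+\psi'$ using the block rows $(a,a')$, $(b,b')$ and the vector $\zeta\oplus\zeta'$. Since $\|\cdot\|_{1/s}^{1/(1+s)}$ and $\|\cdot\|_{1/r}^{1/(1+r)}$ are subadditive, the cost is at most $(\nu+\nu')^{1/\gamma}$.

(2) Use $\inf_b\|b\|_{2/k}\|Mb^{-1}\|_{2/l}=\|M\|_{2/(k+l)}$, which follows from Hölder's inequality and the singular value decomposition.

(3) Combine (2) and Lemma 3.1 with the identity $\omega_R^{r/2}\omega=\omega_{EK}^{r/2}\omega$.

(4) Jensen's inequality gives $\log\langle\zeta|\sigma^{-s}\otimes\tau^{-r}|\zeta\rangle\ge-s\operatorname{tr}\zeta_E\log\sigma-r\operatorname{tr}\zeta_R\log\tau$. Now use nonnegativity of relative entropy.

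(5) is proved in Appendix A.1. ∎

## 4 Multiplicativity of Completely Bounded Co-Quasi-Norms

### 4.1 The Range $p\le q\le1$

Here we prove Theorem 1.2. Put $s=y-x\ge0$ and $r=x-1\ge0$. Vectors $\psi\in EQGR$ have outer systems $E,R$, and vectors $V\psi$ have outer systems $EP,RF$. Define

$$
c_*(\Phi)=\inf_{E,G,R}\ \inf_{0\ne\psi\in EQGR}\frac{\|V\psi\|_{s,r}^2}{\|\psi\|_{s,r}^2}.
$$

By Lemma 3.2(2), $c(\Phi)$ is the same infimum with $G$ trivial. So $c_*\le c$, and Theorem 1.2 asserts that $c_*=c$. Applying two maps one after the other gives

$$
c(\Phi\otimes\Psi)\ge c_*(\Phi\otimes\Psi)\ge c_*(\Phi)\,c_*(\Psi). \tag{4}
$$

Taking the factors $a\otimes\mathbb 1_P$ and $b\otimes\mathbb 1_F$ gives

$$
\|V(a\otimes b)\zeta\|_{\langle z\rangle}\le C_0\,\|a\|_{2/(s+\operatorname{Re}z)}\,\|b\|_{2/(r-\operatorname{Re}z)}\,\|\zeta\|, \tag{5}
$$

where $C_0=\|V\|_\infty(d_Pd_F)^{(s+r)/2}$ does not depend on $E,G,R$.

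By Lemma 3.2(3), it suffices to consider $\psi=\omega_E^{s/2}\omega_R^{r/2}\omega$ for unit vectors $\omega\in EQGR$. We always restrict $E$ and $R$ so that $\omega_E,\omega_R>0$. Assigning $G$ to one of the outer systems produces the numbers

$$
\kappa_R=\|V\omega_E^{s/2}\omega_{RG}^{r/2}\omega\|_{s+r,0},\qquad
\kappa_E=\|V\omega_{EG}^{s/2}\omega_R^{r/2}\omega\|_{0,s+r}.
$$

Both lie in $[\sqrt{c(\Phi)},C_0]$, by Lemma 3.2(2),(3) and (5). The whole setting is symmetric under $(E,P,s)\leftrightarrow(R,F,r)$.

#### 4.1.1 Moving the Spectator

The first lemma plays the role of the Minkowski inequality of [KFR].

**Lemma 4.1.** *Let $0\le k\le\min\{1,r\}$. Every $\phi\in EP\otimes G\otimes RF$ satisfies*
$$\|\omega_{RG}^{k/2}\omega_R^{-k/2}\phi\|_{s+r,0}\le\|\phi\|_{s+r-k,\,k}.$$

*Proof.* Write $\phi=(a\otimes\tau^{k/2})\zeta$ with a state $\tau_{RF}$. The function $A(z)=\omega_{RG}^{z/2}\omega_R^{-z/2}\tau^{z/2}$ has $\|A(z)\|_\infty\le1$ on $\operatorname{Re}z=0$. Tracing out $G$ shows that $\|A(z)\|_2=1$ on $\operatorname{Re}z=1$. Thus $\|A(k)\|_{2/k}\le1$ by Lemma 2.1. Apply Hölder's inequality across $EP:GRF$. ∎

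If $r\le1$, the choice $k=r$ gives $\|V\psi\|_{s,r}\ge\kappa_R$ and proves Theorem 1.2. The case $s\le1$ is symmetric. **From now on we assume $s,r>1$ and $c(\Phi)>0$.**

Then $V$ has a left inverse, so $\psi=\sum_{i,j}v_{ij}\otimes\langle i|_P\langle j|_FV\psi$ for fixed vectors $v_{ij}\in Q$. Lemma 3.2(1) now shows that $c_*(\Phi)>0$.

#### 4.1.2 Almost Optimal Inputs Are Almost Markov

We use tensor powers to force a conditional independence on almost optimal inputs, in the spirit of the doubling arguments of [Lie, GN]. Set

$$
I(\omega)=I(Q:G|E)_\omega=H(G|E)_\omega+H(G|R)_\omega\ge0
$$

and

$$
u(w)=\log\big\|V\omega_E^{(s+w)/2}\omega_R^{(r-w)/2}\omega\big\|_{\langle w\rangle}^2,\qquad |w|\le w_0:=\min\{s,r\}-1 .
$$

We bound $u(w)+u(-w)$ from below by a function that grows linearly in $|w|$, and from above by one that grows quadratically.

**Lemma 4.2.** *For $0\le w\le w_0$, we have $u(w)+u(-w)\ge2\log c_*(\Phi)+wI(\omega)$ whenever $I(\omega)>0$.*

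*Proof.* Fix $\lambda$ with $-H(G|E)<\lambda<H(G|R)$. Choose systems $E',R'$ of dimensions $m=\lceil e^{nM}\rceil$ and $l=\lceil e^{n(M+\lambda)}\rceil$, where $M$ is a large constant.

Apply (T3) to both $\omega_{GR}$ and $\omega_{GE}$. This gives isometries $J:G^{\otimes n}\to E'R'$ for which $\zeta=J\omega^{\otimes n}$ has marginals within $o(1)$ of $\omega_E^{\otimes n}\otimes\mathbb 1/m$ and $\omega_R^{\otimes n}\otimes\mathbb 1/l$. For $|w|\le w_0$ put

$$
\chi=\big(\omega_E^{(s+w)/2}\otimes\omega_R^{(r-w)/2}\big)^{\otimes n}\zeta ,
$$

with outer systems $E^nE'$ and $R^nR'$.

The vector $V^{\otimes n}\chi$ has no middle system, so its $(s,r)$ and $\langle w\rangle$ quasi-norms agree. Take any factorization $(a\otimes b)\zeta'$ of the vector defining $u(w)$. It yields a factorization of $V^{\otimes n}\chi$ with outer factors $a^{\otimes n}\otimes\mathbb 1_{E'}$ and $b^{\otimes n}\otimes\mathbb 1_{R'}$. Hence

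$$
\log\|V^{\otimes n}\chi\|_{s,r}^2\le nu(w)+(s+w)\log m+(r-w)\log l. \tag{6}
$$

Let $\Pi$ project onto the eigenvalues of $\omega_E^{\otimes n}$ that are at least $e^{-nH(E)-n^{2/3}}$, and define $\Pi'$ likewise for $R$. Chebyshev's inequality gives $\|\Pi\Pi'\zeta-\zeta\|=o(1)$. All dimensions are $e^{O(n)}$, so Lemma 3.2(4) and (T2) give

$$
\log\|\Pi\Pi'\zeta\|_{s,r}^2\ge s\big(nH(E)+\log m\big)+r\big(nH(R)+\log l\big)-o(n).
$$

By Lemma 3.2(1), the left side is at most $\log\|\chi\|_{s,r}^2+n(s+w)H(E)+n(r-w)H(R)+o(n)$. Therefore

$$
\log\|\chi\|_{s,r}^2\ge s\log m+r\log l+nw\big(H(R)-H(E)\big)-o(n). \tag{7}
$$

By (4), $\|V^{\otimes n}\chi\|^2_{s,r}\ge c_*(\Phi)^n\|\chi\|_{s,r}^2$. Insert (6) and (7), divide by $n$, and let $n\to\infty$ to get

$$
u(w)\ge\log c_*(\Phi)+w\big(\lambda+H(R)-H(E)\big).
$$

Use this at $w\ge0$ with $\lambda\uparrow H(G|R)$, and at $-w$ with $\lambda\downarrow-H(G|E)$. Adding the two bounds proves the claim. ∎

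**Lemma 4.3.** *There is a constant $C$, depending only on $V,s,r$, such that for $0<\delta\le\frac12$ and $0\le w\le w_0$,*

$$
u(w)+u(-w)\le2u(0)+C\delta^{1/(s+r)}+8w^2\log^2\delta .
$$

*Proof.* Put $A=\omega_E\otimes\mathbb 1_P$, $B=\omega_R\otimes\mathbb 1_F$ and $\xi=V\omega$. For $\alpha>0$ let
$$g_{A,\alpha}(k)=\log\|A^{k/2}\alpha^{-1}A^{k/2}\|_{1/k}.$$
For any $\alpha_{EP},\beta_{RF}>0$, the outer factors $A^{(s+w)/2}\alpha^{-1/2}$ and $B^{(r-w)/2}\beta^{-1/2}$ give

$$
u(w)\le g_{A,\alpha}(s+w)+g_{B,\beta}(r-w)+\log\langle\xi|\alpha\otimes\beta|\xi\rangle . \tag{8}
$$

Choose full-rank states $\sigma,\tau$ such that $\alpha_0=A^{s/2}\sigma^{-s}A^{s/2}$ and $\beta_0=B^{r/2}\tau^{-r}B^{r/2}$ satisfy $\langle\xi|\alpha_0\otimes\beta_0|\xi\rangle\le e^{u(0)}+\delta$. Set

$$
\alpha=(\alpha_0^{-1}+\delta)^{-1}+\delta^2,\qquad\beta=(\beta_0^{-1}+\delta)^{-1}+\delta^2 .
$$

We have $(\alpha_0^{-1}+\delta)^{-1}\le\alpha_0$ and $(\alpha_0^{-1}+\delta)^{-1}\le\delta^{-1}$, and likewise for $\beta_0$. Thus

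$$
\langle\xi|\alpha\otimes\beta|\xi\rangle\le e^{u(0)}+\delta+3\delta\|V\|_\infty^2 .
$$

Since $e^{u(0)}\ge c_*(\Phi)>0$, the last term of (8) is at most $u(0)+O(\delta)$.

Next, $A^{s/2}\alpha^{-1}A^{s/2}\le\sigma^s+\delta A^s$. Subadditivity of $\operatorname{tr}(\cdot)^{1/s}$ gives $g_{A,\alpha}(s)\le s\,d_P\,\delta^{1/s}$. In the same way, $g_{B,\beta}(r)\le r\,d_F\,\delta^{1/r}$.

Finally, $\delta^2\le\alpha,\beta\le\delta^{-2}$. By Lemma A.1, both $g_{A,\alpha}''$ and $g_{B,\beta}''$ are at most $4\log^2\delta$ on $[1,\infty)$. Now add (8) for $w$ and $-w$. ∎

**Corollary 4.1.** *If $u(0)\to\log c_*(\Phi)$ along a sequence $\omega_n$, in arbitrary dimensions, then $I(\omega_n)\to0$.*

*Proof.* The two lemmas give $\limsup_nI(\omega_n)\le C\delta^{1/(s+r)}/w+8w\log^2\delta$. Take $w=|\log\delta|^{-3}$ and let $\delta\to0$. ∎

#### 4.1.3 Almost Markov Inputs Give No Advantage

Small conditional mutual information does not imply closeness to an exact Markov chain. We only need the following weaker consequence, which we obtain by the resolvent method of [Pet, CV]. Define

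$$
L_1=\tfrac12(\log\omega_{RG}-\log\omega_E),\qquad L_2=\tfrac12(\log\omega_R-\log\omega_{EG}).
$$

**Lemma 4.4.** *We have $\|L_j\omega\|^2\le d_Q$ for $j=1,2$. Along any sequence with $I(\omega)\to0$, we have $\|f(L_1)\omega-f(L_2)\omega\|\to0$ for every continuous compactly supported $f:\mathbb R\to\mathbb C$.*

*Proof.* Purity of $\omega$ and the inequality $\omega_{EQ}\le d_Q\,\omega_E\otimes\mathbb 1$ give

$$
\langle\omega|e^{2L_1}|\omega\rangle=\operatorname{tr}[\omega_{EQ}^2\omega_E^{-1}]\le d_Q,\qquad
\langle\omega|e^{-2L_1}|\omega\rangle=\operatorname{tr}[\omega_{EQ}^0\omega_E]\le d_Q .
$$

Since $L_1^2\le\cosh2L_1$, the first claim holds for $L_1$. It holds for $L_2$ by symmetry.

For $\lambda>0$ let

$$
D_\lambda=(\omega_E^{-1}\otimes\omega_{RG}+\lambda)^{-1}-(\omega_{EG}^{-1}\otimes\omega_R+\lambda)^{-1},
$$

where the second resolvent is set to zero on $\ker\omega_{EG}$. By (T4) and approximation by full-rank states, $0\le D_\lambda\le1/\lambda$. The vector $\omega$ lies in the supports of its marginals, so

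$$
D_\lambda\omega=(e^{2L_1}+\lambda)^{-1}\omega-(e^{2L_2}+\lambda)^{-1}\omega .
$$

It follows that

$$
\int_0^\infty\lambda\|D_\lambda\omega\|^2d\lambda\le\int_0^\infty\langle\omega|D_\lambda|\omega\rangle\,d\lambda=2\langle\omega|L_2-L_1|\omega\rangle=I(\omega).
$$

Also $\|\partial_\lambda D_\lambda\|_\infty\le2/\lambda^2$. So $I(\omega)\to0$ implies $\|D_\lambda\omega\|\to0$ for every $\lambda>0$. The functions $(\,\cdot+\lambda)^{-1}$ span a dense subspace of $C_0[0,\infty)$, which proves the second claim. ∎

**Lemma 4.5.** *Along any sequence $\omega_n$ with $I(\omega_n)\to0$, we have $\liminf_ne^{u(0)}\ge c(\Phi)$.*

*Proof.* We suppress $n$ where possible. For $j=1,2$ let

$$
\phi_j(z)=V\omega_E^{(s+z)/2}\omega_R^{(r-z)/2}e^{zL_j}\omega .
$$

Explicitly,

$$
\phi_1(z)=V\omega_E^{s/2}\omega_R^{(r-z)/2}\omega_{RG}^{z/2}\omega,\qquad
\phi_2(z)=V\omega_R^{r/2}\omega_E^{(s+z)/2}\omega_{EG}^{-z/2}\omega. \tag{9}
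$$

By Lemma 3.2(2) and unitary invariance, $\|\phi_1(z)\|_{\langle z\rangle}=\kappa_R$ on $\operatorname{Re}z=r$, and $\|\phi_2(z)\|_{\langle z\rangle}=\kappa_E$ on $\operatorname{Re}z=-s$. On the imaginary axis, define

$$
f_n(\theta)=\|\phi_1(i\theta)\|_{s,r}=\|V\omega_E^{s/2}\omega_R^{r/2}e^{i\theta L_1}\omega\|_{s,r}.
$$

Then $f_n(0)^2=e^{u(0)}$. By (5), Lemma 3.2(1) and Lemma 4.4,

$$
f_n\le C_0,\qquad|f_n(\theta)^\gamma-f_n(\theta')^\gamma|\le\big(C_0\sqrt{d_Q}\,|\theta-\theta'|\big)^\gamma .
$$

Start from a subsequence realizing the limit inferior. By the Arzelà–Ascoli theorem, we may assume that $f_n$ converges pointwise to a continuous function $f$, and that $\kappa_R,\kappa_E$ converge. By symmetry, we may assume $\kappa:=\lim\kappa_R\ge\lim\kappa_E$. We will show that $f\equiv\kappa$. This suffices because $\kappa^2\ge c(\Phi)>0$.

*Upper bound.* Fix $K>0$ and a continuous compactly supported function $\eta:\mathbb R\to[0,1]$ equal to one on $[-K,K]$. Then $\|(1-\eta(L_j))\omega\|\le\sqrt{d_Q}/K$. Let $\tilde\phi_j(z)$ be obtained from $\phi_j(z)$ by replacing the vector $\omega$ with $\eta(L_j)\omega$, keeping all the operators. Put $\varepsilon=C_0\sqrt{d_Q}/K$. The following hold.

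- By (5), $\|\tilde\phi_1(z)\|_{\langle z\rangle}$ is bounded on the strip $-s\le\operatorname{Re}z\le r$, uniformly in $n$.
- By (5) and Lemma 4.4, $\|\tilde\phi_1(z)-\tilde\phi_2(z)\|_{\langle z\rangle}\to0$ for each fixed $z$.
- By (5), $\|\tilde\phi_1-\phi_1\|_{\langle z\rangle}\le\varepsilon$ on $\operatorname{Re}z=0$.
- The same bound holds on $\operatorname{Re}z=r$. Indeed, (9) remains valid with the vector $(1-\eta(L_1))\omega$, and (5) applies with $RG$ as an outer system and exponents $(s,r)$. Symmetrically, $\|\tilde\phi_2-\phi_2\|_{\langle z\rangle}\le\varepsilon$ on $\operatorname{Re}z=-s$.

Thus $\limsup_n\|\tilde\phi_1(z)\|_{\langle z\rangle}^\gamma\le\kappa^\gamma+\varepsilon^\gamma$ on both boundary lines. Lemma 3.2(5) and the reverse Fatou lemma give the same bound at $z=i\theta$. Hence $f(\theta)^\gamma\le\kappa^\gamma+2\varepsilon^\gamma$. Letting $K\to\infty$ gives $f\le\kappa$.

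*Lower bound.* Lemma 4.1 with $k=1$, together with (9), gives $\kappa_R\le\|\phi_1(r-1)\|_{\langle r-1\rangle}$. Apply Lemma 3.2(5) to $\phi_1$ on $0\le\operatorname{Re}z\le r$, at the point $z_0=r-1$. The quasi-norm equals $\kappa_R$ on the right boundary, so

$$
\log\kappa_R\le\int\log f_n\,d\nu .
$$

Here $\nu$ is the normalized harmonic measure on the left boundary. It has full support and does not depend on $n$. The reverse Fatou lemma gives $\log\kappa\le\int\log f\,d\nu$. Since $f$ is continuous and $f\le\kappa$, we conclude that $f\equiv\kappa$. ∎

*Proof of Theorem 1.2.* Only the case $s,r>1$, $c(\Phi)>0$ remains. Take a minimizing sequence for $c_*(\Phi)$. Corollary 4.1 and Lemma 4.5 give $c_*(\Phi)\ge c(\Phi)$. ∎

### 4.2 Single-Letter Formulas

For $q\le p$, Definition 1 can be rewritten as

$$
c_{q\to p}(\Phi)=\inf\left\{\frac{\|\Phi(X)\|_p}{\|aXa^*\|_q}:\ X_{EQ}\ge0,\ \|a_E\|_{2/(x-y)}\le1,\ aXa^*\ne0\right\}. \tag{10}
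$$

*Proof of Theorem 1.3(a).* We show that for all $X$ and $a$ as in (10),

$$
\|(\Phi\otimes\Psi)(X)\|_p\ge m_{q\to p}(\Phi)\,m_{q\to p}(\Psi)\,\|aXa^*\|_q. \tag{11}
$$

Since $c_{q\to p}\le m_{q\to p}$, taking $\Psi$ trivial then gives $c_{q\to p}=m_{q\to p}$. Multiplicativity follows from (11) and Lemma 3.1.

By continuity, we may assume that $x>1$, that $0<y\le2$, and that both maps send nonzero positive operators to positive definite ones.

Let $\omega$ be a state such that $\omega^x$ attains $m=m_{q\to p}(\Phi)$. Then $\omega>0$. Otherwise, adding $\delta\mathbb 1$ would increase the denominator by at least a constant times $\delta^q$, and the numerator by only $O(\delta)$.

Write $\Phi(\omega^x)=m\sigma^y$ with a state $\sigma>0$. Stationarity gives $\Phi^*(\sigma^{1-y})=m\,\omega^{1-x}$. Therefore

$$
\Phi\big(\omega^{\frac{x-1}2}Z\omega^{\frac{x-1}2}\big)=m\,\sigma^{\frac{y-1}2}\mathcal N(Z)\,\sigma^{\frac{y-1}2} \tag{12}
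$$

defines a channel $\mathcal N$ with $\mathcal N(\omega)=\sigma$. Representations of this form are preserved by tensor products. So it suffices to show that (12) implies $\|\Phi(X)\|_p\ge m\|aXa^*\|_q$. Write $X=\omega^{\frac{x-1}2}Z\omega^{\frac{x-1}2}$ on $EQ$.

If $1\le y\le2$, use (T1) with $S=\mathbb 1_E\otimes\omega$, and then Hölder's inequality with the factor $a\otimes\omega^{(x-y)/2}$:

$$
\|\Phi(X)\|_p\ge m\,\|\omega^{\frac{y-1}2}Z\omega^{\frac{y-1}2}\|_p\ge m\,\|aXa^*\|_q .
$$

If $y<1$, factor $a=a'b$ with $\|a'\|_{2/(x-1)}\le1$ and $\|b\|_{2/(1-y)}\le1$. Two applications of Hölder's inequality give

$$
m\|aXa^*\|_q\le m\operatorname{tr}[bZb^*]=\operatorname{tr}[(b^*b\otimes\sigma^{1-y})\Phi(X)]\le\|\Phi(X)\|_p .\qquad∎
$$

*Proof of Theorem 1.3(b).* Put $s=y-x\ge0$, so that $1/\tilde q=1+s$. We claim that every $\psi\in EQR$ satisfies

$$
\|\psi_{EQ}\|_{(p,q)}=\sup\big\{\|b\,\psi_{RQ}\,b^*\|_{\tilde q}:\ \|b_R\|_{2/(1-x)}\le1\big\}. \tag{13}
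$$

For invertible $a_E$, apply Hölder's inequality first across $E:QR$ and then across $EQ:R$:

$$
\|b\psi_{RQ}b^*\|_{\tilde q}\le\|a\|_{2/s}^2\|a^{-1}b\psi\|^2\le\|a\|_{2/s}^2\|a^{-1}\psi_{EQ}a^{-*}\|_q .
$$

For the converse, assume $x>0$ and $\|\psi_{EQ}\|_{(p,q)}=1$. By Lemma 3.1, $\psi=\omega_E^{s/2}\omega_R^{(x-1)/2}\omega$ for a unit vector $\omega$. With $b=\omega_R^{(1-x)/2}$, the $E$-marginal of $b\psi$ is $\omega_E^{1+s}$, whose $\tilde q$-quasi-norm is one. The case $x=0$ follows by continuity.

Now $\|\Phi(\psi_{EQ})\|_p=\|\Phi^c(\psi_{RQ})\|_p$ and $1/\tilde q-y=1-x$. So (13) turns the definition of $c_{q\to p}(\Phi)$ into formula (10) for $c_{\tilde q\to p}(\Phi^c)$. ∎

### 4.3 Counterexamples

In both examples, tensor powers asymptotically attain a bound that a single copy misses. The gap is uniform in the reference system.

#### 4.3.1 The Range $1<q<p$

Consider the Werner–Holevo channel $\Phi(X)=\frac12(\operatorname{tr}[X]\mathbb 1-X^T)$ on $\mathbb C^3$. It is unital, self-complementary, and invertible as a linear map. The argument below is an entropic counterpart of its non-factorizability [HM], combined with the idea behind asymptotic entanglement of assistance [SVW].

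**Proposition 4.1.** *If $1<q<p\le\infty$, then*
$$c(\Phi)>3^{y-1}\ge\limsup_nc(\Phi^{\otimes n})^{1/n}.$$

*Proof.* Put $k=x-y>0$ and $l=1-x>0$. Any $X\ge0$ with $\|X\|_q=1$ equals $\omega_{EQ}^x$ for a unit vector $\omega\in EQR$, and it is purified by $\omega_R^{-l/2}\omega$. Let $\xi=V\omega$. For a state $\sigma_E>0$, set

$$
\Gamma(\lambda)=\log\big\|\sigma^{-\lambda k/2}\omega_R^{-\lambda l/2}\xi\big\|^2_{2/(1-\lambda(k+l))},
$$

with the norm taken across $EP:RF$. This function is convex on $[0,1]$ by Lemma 2.1, and $\Gamma(0)=0$. Hence

$$
\begin{aligned}
\log\|\sigma^{-k/2}\Phi(X)\sigma^{-k/2}\|_p=\Gamma(1)\ge\Gamma'(0)
&=-(k+l)H(EP)_\xi-k\operatorname{tr}[\omega_E\log\sigma]+lH(R)_\xi\\
&\ge-kH(P|E)_\xi-lH(F|R)_\xi .
\end{aligned}
$$

Both conditional entropies are at most $\log3$. So $c(\Phi)\le3^{y-1}$ would give a sequence along which both tend to $\log3$.

Along it, Pinsker's inequality gives $\|\xi_{EP}-\omega_E\otimes\mathbb 1/3\|_1\to0$. The map $\Phi^{-1}$ has finite diamond norm, so $\|\omega_{EQ}-\omega_E\otimes\mathbb 1/3\|_1\to0$. By (T2), $H(Q|E)_\omega\to\log3$, and in the same way $H(Q|R)_\omega\to\log3$. But these two numbers sum to zero because $\omega$ is pure. This proves the strict inequality.

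For the other bound, view $V^{\otimes n}|i\rangle$ as $N\times N$ matrices $V_i$, where $N=3^n$. They satisfy $\sum_iV_iV_i^*=\sum_iV_i^*V_i=\mathbb 1$. For such matrices, [Tro, Theorem 4.1.1] provides signs $\epsilon_i$ with $\|\sum_i\epsilon_iV_i\|_\infty^2\le2\log(2N)$. The output $\rho$ of the pure input $N^{-1/2}\sum_i\epsilon_i|i\rangle$ therefore gives

$$
c(\Phi^{\otimes n})\le\|\rho\|_p\le\|\rho\|_\infty^{1-y}\le\big(2\log(2N)/N\big)^{1-y}.\qquad∎
$$

#### 4.3.2 The Range $q<p<\frac12$

Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors summing to zero, and let $T$ be the matrix with these columns. The projections $v_iv_i^*$ are linearly independent, their average is $\mathbb 1/2$, and $\|T\|_1=\sqrt6$. Append the row $(\varepsilon,\varepsilon,\varepsilon)$ to $T$ to get an invertible matrix $T_\varepsilon$. Define the self-complementary CP map

$$
\Phi(X)=\sum_{i=1}^3\langle i|T_\varepsilon^{-1}XT_\varepsilon^{-*}|i\rangle\,|i\rangle\langle i| .
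$$

**Proposition 4.2.** *If $q<p<\frac12$ and $\varepsilon>0$ is small enough, then*
$$c(\Phi)>2^{y-x}\ge\limsup_nc(\Phi^{\otimes n})^{1/n}.$$

*Proof.* Put $k=x-y>0$ and $h=y/2>1$. In (10), we may take $a=\sigma^{k/2}$ with a state $\sigma>0$. Write $X=MM^*$ with $M=\sum_iM_i\otimes T_\varepsilon|i\rangle$, normalized so that $\|\Phi(X)\|_p^p=\sum_i\|M_i\|_{2p}^{2p}=1$.

Let $M'=\sum_iM_i\otimes v_i$. Since $2q<2p<1$, subadditivity and Hölder's inequality give

$$
\|aXa^*\|_q^q=\|aM\|_{2q}^{2q}\le\|aM'\|_{2q}^{2q}+\varepsilon^{2q}.
$$

It therefore suffices to bound $\|aM'\|_{2q}^2$ by a constant strictly below $2^k$.

Put $\rho_i=|M_i^*|^{2p}$, so that $\rho=\sum_i\rho_i\otimes|i\rangle\langle i|$ is a state. Polar decomposition gives $M'=T\rho^{h/2}W$ with $W^*W=\sum_i|M_i|$, and hence $\|W\|_{2/h}\le1$. By Hölder's inequality, $\|aM'\|_{2q}^2\le2^ke^{\Gamma(k,h)}$, where

$$
\Gamma(k',h')=\log\big\|(\sigma\otimes\mathbb 1/2)^{k'/2}\,T\rho^{h'/2}\big\|^2_{2/(k'+h')},\qquad k'\ge0,\ h'\ge1 .
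$$

The function $\Gamma$ is convex, by Lemma 2.1 applied along segments. It is also nonpositive, since $e^{\Gamma}\le\|\sum_i\rho_i^{h'}\otimes v_iv_i^*\|_{1/h'}\le1$.

Suppose that $\Gamma(k,h)\to0$ along a sequence of pairs $(\sigma,\rho)$. As $(k,h)$ is interior to the quadrant, convexity and nonpositivity force $\Gamma\to0$ at every point of the quadrant.

At $(1,1)$, this says that the fidelity between $\sigma\otimes\mathbb 1/2$ and $\sum_i\rho_i\otimes v_iv_i^*$ tends to one. Their trace distance thus tends to zero. By linear independence of the $v_iv_i^*$, we get $\|\rho_i-\sigma/3\|_1\to0$ for each $i$. But then

$$
e^{\Gamma(0,2)}=\|T\rho\|_1^2\to\|T\|_1^2/9=\tfrac23,
$$

a contradiction. This proves the strict inequality.

For tensor powers we use a random code, as in [HJSWW]. Draw $N=2^n$ independent uniform words $w_j\in\{1,2,3\}^n$. Put $Z=\sum_j|w_j\rangle\langle w_j|$ and $X=T_\varepsilon^{\otimes n}Z(T_\varepsilon^*)^{\otimes n}$. Then $\|\Phi^{\otimes n}(X)\|_p=\|Z\|_p\le N^y$.

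The operator $Y=T^{\otimes n}Z(T^*)^{\otimes n}$ is a compression of $X$. It has trace $N$, and $\mathbb E\operatorname{tr}Y^2=N+N(N-1)2^{-n}\le2N$. Choose a code with $\operatorname{tr}Y^2\le2N$. Monotonicity of Rényi entropies in the order gives $\|X\|_q\ge\|Y\|_q\ge N(N/2)^{x-1}$. Hence $c(\Phi^{\otimes n})\le2^{x-1}2^{n(y-x)}$. ∎

*Proof of Theorem 1.4.* Proposition 4.1 covers $1<q<p$. Proposition 4.2 gives a CP counterexample for $q<p<\frac12$. If $p<\frac12$ and $q>1$, then $\tilde q<p$, so Theorem 1.3(b) gives a CP counterexample there too.

It remains to make these last examples trace preserving. Rescale so that $\Phi^*(\mathbb 1)\le\mathbb 1$, and define channels

$$
\Phi_D(X)=\Big(\Phi(X)\otimes\frac{\mathbb 1_D}{D}\Big)\oplus\operatorname{tr}\big[(\mathbb 1-\Phi^*(\mathbb 1))X\big].
$$

Since $y>1$, for every $X\ge0$ on $EQ^n$ the number $D^{n(1-y)}\|\Phi_D^{\otimes n}(X)\|_p$ decreases to $\|\Phi^{\otimes n}(X)\|_p$ as $D\to\infty$. Taking infima in (1) or (10) gives $D^{n(1-y)}c(\Phi_D^{\otimes n})\to c(\Phi^{\otimes n})$ for each $n$. The strict inequality therefore persists for large $D$. ∎

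### 4.4 Proof of the Classification

*Proof of Theorem 1.1.* Assume statement 3. If $p\le q\le1$, multiplicativity follows from Theorem 1.2, (4) and Lemma 3.1. If $q<p$, it is Theorem 1.3(a). In the remaining case, $q\ge\max\{1,p\}$ and $p\ge\frac12$. Then $\tilde q\le\min\{1,p\}$, so the two parts of Theorem 1.3 give $c_{q\to p}(\Phi)=m_{\tilde q\to p}(\Phi^c)$, which is multiplicative. Thus 3 implies 1, and clearly 1 implies 2.

If statement 3 fails, then $(q,p)$ lies in one of the regions of Theorem 1.4. Statement 2 would give $c(\Phi^{\otimes n})\ge c(\Phi)^n$ by induction, so it fails as well. ∎

## 5 Summary and Outlook

We have determined all pairs of indices for which the completely bounded co-quasi-norm of CP maps between matrix algebras is multiplicative. The compatibility condition in (2) can be dropped when $q\le1$, and for $q>1$ the sharp condition is $p\ge\frac12$.

Two questions are left open. When $p<\frac12$ and $p\le q\le1$, our proof does not bound the dimension of the reference system needed to evaluate $c_{q\to p}$. In the regions where multiplicativity fails, we have no general formula for $\lim_nc_{q\to p}(\Phi^{\otimes n})^{1/n}$.

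## A Deferred Proofs

### A.1 Three-Lines Inequalities

*Proof of Lemma 2.1.* Let $s_i(z)$ be the singular values of $A(z)$ in decreasing order. The function $\sum_{i\le j}\log s_i(z)=\log\|\wedge^jA(z)\|_\infty$ is subharmonic and bounded above. So $(s_i(z_0))_i$ is weakly log-majorized by $g_i=\exp\int\log s_i\,d\mu$. This gives $\|A(z_0)\|_{2/k(z_0)}\le\|g\|_{2/k(z_0)}$.

Since $k(z_0)=\int k\,d\mu$, the integral form of Hölder's inequality for sequences bounds the right side by $\exp\int\log\|s(z)\|_{2/k(z)}\,d\mu$. ∎

*Proof of Lemma 3.2(5).* This is the usual factorization argument for interpolation of Haagerup tensor products; compare [Pis]. It relies on the Wiener–Masani theorem [WM]: a measurable matrix function on the boundary, bounded above and below by positive constants, equals $AA^*$ almost everywhere for some $A$ with $A$ and $A^{-1}$ bounded and analytic.

Fix $\delta>0$. For boundary points $z$, choose invertible $a(z),b(z)$ with

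$$
\|a\|_{2/(s+\operatorname{Re}z)}=\|b\|_{2/(r-\operatorname{Re}z)}=1,\qquad\|(a^{-1}\otimes b^{-1})\phi(z)\|\le\|\phi(z)\|_{\langle z\rangle}+\delta .
$$

Choosing from a countable dense set makes these functions measurable. Factor $aa^*+\delta=AA^*$ and $bb^*+\delta=BB^*$, and put $\zeta=(A^{-1}\otimes B^{-1})\phi$.

On the boundary, $\|\zeta(z)\|\le\|\phi(z)\|_{\langle z\rangle}+\delta$. The quasi-norms of $A$ and $B$ there are $1+o(1)$ as $\delta\to0$, uniformly in $z$. Apply Lemma 2.1 to $A$, $B$ and $\zeta$, use the factorization $\phi(z_0)=(A(z_0)\otimes B(z_0))\zeta(z_0)$, and let $\delta\to0$. ∎

### A.2 A Dimension-Free Bound on a Second Derivative

**Lemma A.1.** *For positive definite matrices $A,\alpha$, the function $g(k)=\log\|A^{k/2}\alpha^{-1}A^{k/2}\|_{1/k}$ satisfies $g''(k)\le\|\log\alpha\|_\infty^2$ for $k\ge1$.*

*Proof.* Fix $k\ge1$. Put $M=A^{k/2}\alpha^{-1}A^{k/2}$ and $Y=\log A-\frac1k\log M$. Operator monotonicity of the logarithm gives $\|Y\|_\infty\le\frac1k\|\log\alpha\|_\infty$.

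By continuity in $\alpha$, we may assume that $M$ has distinct eigenvalues $\lambda_i=e^{\ell_i}$. We work in its eigenbasis. Replacing $k$ by $k+w$ replaces $M$ by a matrix with the spectrum of $M^{1/2}A^wM^{1/2}$. Second-order perturbation theory gives

$$
\ell_i'=(\log A)_{ii},\qquad\ell_i''=\sum_{j\ne i}|Y_{ij}|^2\,\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.
$$

Let $\pi_i=\lambda_i^{1/k}/\sum_j\lambda_j^{1/k}$. Differentiating $g=k\log\sum_ie^{\ell_i/k}$ twice yields

$$
g''=\frac1k\operatorname{Var}_\pi(Y_{ii})+\sum_{i<j}|Y_{ij}|^2(\pi_i-\pi_j)\frac{\pi_i^k+\pi_j^k}{\pi_i^k-\pi_j^k}.
$$

Since $\tanh v\le\tanh kv$ for $v\ge0$, the coefficient of $|Y_{ij}|^2$ is at most $\pi_i+\pi_j$. Therefore $g''\le\sum_i\pi_i(Y^2)_{ii}\le\|Y\|_\infty^2\le\|\log\alpha\|_\infty^2$. ∎
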